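# Correct-by-Construction Navigation Functions for Robot Teams below the Clearance Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The harmonic navigation function of Loizou and Rimon steers one planar robot without tuning: its parameter $k$ only has to exceed the number $M$ of obstacles. This paper proves a counting rule for $N$ robots in any dimension $n\ge2$. We assume a single-robot navigation transformation, and ball-shaped robots whose radii sum to less than the clearance of the workspace. We construct a function on the joint free space which is a navigation function, for every destination, exactly when $k$ exceeds $E=\binom N2+NM$. Its saddles are strict but need not be isolated. In the plane the bound on the radii is optimal, since beyond it no navigation function need exist. The function has a closed form for point robots, and for balls near contact it uses one explicit differential equation. For $k>4E$, a kinematic controller in point-world coordinates avoids collisions from every start and converges from almost every start at exponential rate at least $1-4E/k$. This holds even when the point obstacles keep moving along prescribed paths.

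## I. Introduction

A navigation function [1] encodes a motion planning problem in one potential, whose negated gradient leads almost every initial position safely to the destination. The classical construction needs a parameter $k$ that is sufficiently large, with a threshold that depends on the geometry. Using the navigation transformation [2], Loizou and Rimon [3] showed that for one planar robot among $M$ obstacles, $k>M$ suffices. They name multiple agents, three dimensions and moving obstacles among the remaining problems.

For teams, Whitcomb and Koditschek [4] proposed a potential on the joint configuration space. Correctness proofs for such potentials [5], [6] require a large, geometry-dependent exponent and conditions on the destinations. Other methods do without a joint potential. They use hybrid control in open space [7], a separate tuning-free harmonic field for each planar agent [8], or precomputed harmonic paths for interchangeable point robots [9]. A harmonic construction for one robot in three dimensions appears in [10]. For moving obstacles, the density-based controller of [11] has parameters that must be chosen from bounds on the obstacles and their motion. To our knowledge, no navigation function on the joint free space was known whose parameter is obtained by counting.

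The argument of [3] does not carry over, because the joint potential is not harmonic. In the plane its Laplacian is strictly positive. We show that every unwanted equilibrium is nevertheless unstable under a very special motion, in which all robots turn through the same angle, or move radially by the same factor, about their own destinations. The results are:

- A navigation function for $N$ ball robots whenever $k>\binom N2+NM$, given a navigation transformation and radii that sum to less than the clearance (Theorem 1).
- Optimality of this bound on the radii in the plane (Proposition 4).
- For a fourfold larger $k$, a convergence rate in the point world that is independent of the number of robots and of the number, placement and prescribed motion of the obstacles (Theorem 2).
- A closed-form navigation function for any number of smooth, positively curved convex rigid bodies in open space, with no size restriction (Proposition 5).

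Section II fixes the setting. The function is built in Section III and analyzed in Section IV. Section V treats controllers, Section VI gives examples, and Section VII concludes.

## II. Preliminaries

**Basic terminology:** Throughout, $n\ge2$, $N\ge2$, $M\ge0$, and
$$E=\tbinom N2+NM,\qquad D=nN,\qquad s=D-2\ge2 .$$
All norms are Euclidean. For $U\subset\mathbb R^n$, let $\mathcal C(U)$ be the set of $N$-tuples of distinct points of $U$. A critical point is a *strict saddle* if its Hessian has a negative eigenvalue. This property is invariant under diffeomorphisms.

**Robot workspaces:** A *workspace* $\mathcal W\subset\mathbb R^n$ is a compact connected $n$-dimensional submanifold with smooth boundary.

**Definition 1** ([2]). A *point world* is a set $\mathcal P=\mathbb R^n\setminus\{P_1,\dots,P_M\}$. A *navigation transformation* is a diffeomorphism $\Phi:\mathring{\mathcal W}\to\mathcal P$.

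As in [3], we assume that $\Phi$ is given.

**Definition 2.** The *clearance* of $\mathcal W$ is the largest $R$ such that every boundary point lies on a closed ball of radius $R$ contained in $\mathcal W$.

Let $\delta$ be the distance to $\partial\mathcal W$. It is standard that $R>0$, that $\delta$ is smooth where $0<\delta<R$, and that there
$$\delta\big(y+t\nabla\delta(y)\big)=\delta(y)+t\qquad\text{for }0\le t\le R-\delta(y).\tag{1}$$

**Robot models:** Robot $i$ is a ball with center $x_i$ and radius $r_i>0$. The *gaps* of a configuration $x\in\mathcal C(\mathring{\mathcal W})$ are the numbers
$$\frac{|x_i-x_j|}{r_i+r_j}\quad(i<j),\qquad\frac{\delta(x_i)}{r_i}.$$
The *free space* $\mathcal F$ is the set where all gaps exceed 1. We also allow a team of point robots, for which $\mathcal F=\mathcal C(\mathring{\mathcal W})$. The team is either kinematic, $\dot x=u$, or dynamic, $m\ddot x=f$.

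**Navigation function:**

**Definition 3.** Let $\mathcal F$ be a Riemannian manifold and $x_d\in\mathcal F$. A map $\varphi:\mathcal F\to[0,1)$ is a *navigation function* if:

1. It is smooth.
2. It vanishes only at $x_d$, where it has a nondegenerate minimum.
3. Its other critical points are strict saddles, and the flow of $-\nabla\varphi$ converges to $x_d$ from almost every point.
4. It is admissible: $\{\varphi\le c\}$ is compact for every $c<1$.

By Property 4, $\varphi$ extends continuously by 1 to the contact configurations. Reference [3] asks for isolated, possibly degenerate saddles. We ask for strict, possibly non-isolated ones, because symmetric arrangements in space can produce circles of critical points. The Morse property is addressed in Theorem 1(b).

**Problem statement:** Construct a navigation function on $\mathcal F$, for an arbitrary destination, whose parameter $k$ depends only on $N$ and $M$. Provide feedback laws for both robot models.

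## III. Construction of the Team Navigation Function

### A. The point world potential

Let $h,h_d\in\mathcal C(\mathcal P)$ be the configuration and its destination. Put $z=h-h_d$ and $\rho=|z|$. Index the $E$ possible collisions by $e$, and let
$$d_e=\frac{|h_i-h_j|}{\sqrt2}\qquad\text{or}\qquad d_e=|h_i-P_l| .$$
Thus $d_e=|A_ez+a_e|$, where $A_ez$ is $(z_i-z_j)/\sqrt2$ or $z_i$, and $a_e\in\mathbb R^n$ is nonzero. Since $A_eA_e^T=I$, the number $d_e$ is the distance from $h$ to an affine subspace of codimension $n$.

For $0<\epsilon\le1$ define
$$\beta_e=d_e^{\,\epsilon}\Big(d_e+\sqrt{d_e^2+\rho^2}\Big)^{1-\epsilon},\qquad \phi_k=\ln\rho-\frac1k\sum_e\ln\beta_e .\tag{2}$$
For $\epsilon=1$ this is the direct analogue of the potential of [3], with one logarithm per collision. The second factor of $\beta_e$ is needed only in the plane. The *standard choice* is
$$\epsilon=1\quad(n\ge3),\qquad\epsilon=\frac1{50N}\quad(n=2).\tag{3}$$

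Put $\zeta_e=d_e/\rho$ and $F(t)=\epsilon t+(1-\epsilon)\operatorname{arsinh}(e^t)$. Then
$$\phi_k=\Big(1-\frac Ek\Big)\ln\rho-\frac1k\sum_eF(\ln\zeta_e),\tag{4}$$
and at $t=\ln\zeta$,
$$F'=\epsilon+\frac{(1-\epsilon)\zeta}{\sqrt{1+\zeta^2}}\in(0,1],\qquad F''=\frac{(1-\epsilon)\zeta}{(1+\zeta^2)^{3/2}}.\tag{5}$$

### B. The team transformation

Next we shrink the robots to points. Suppose that $S=\sum_ir_i<R$, and set $\kappa=(R+S)/(2S)$, so that $\kappa>1$ and $\kappa S<R$. Take any smooth probability density $p$ with compact support in $(\kappa S,R)$. Define
$$w(y)=\Big(\int\big(q-\delta(y)\big)_+\,p(q)\,dq\Big)\nabla\delta(y),$$
with $w=0$ where $\delta\ge R$, and
$$v_i(x)=w(x_i)+\kappa\sum_{j\ne i}r_j\frac{x_i-x_j}{|x_i-x_j|}.\tag{6}$$
The field $v$ is smooth and bounded on $\mathcal C(\mathring{\mathcal W})$.

Take any $\kappa'\in(1,\kappa)$ and any smooth nonincreasing $\theta$ that equals 1 on $(-\infty,1]$ and 0 on $[\kappa',\infty)$. With sums over all gaps $c$, put
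$$\eta=\Big(1+\sum_c\frac{\theta(c)}c\Big)^{-1},\qquad\tau=\sum_c\frac{\theta(c)}{c-1}.$$
A gap is smooth wherever it is less than $\kappa$. Hence $\eta$ is smooth on $\mathcal C(\mathring{\mathcal W})$ and $\tau$ is smooth on $\mathcal F$. Let $G_t$ be the flow of $\eta v$, and define
$$T(x)=G_{-\tau(x)}(x),\qquad x\in\mathcal F.$$
This map is the identity wherever all gaps are at least $\kappa'$. For point robots we take $T$ to be the identity everywhere. The results below hold for every choice of $p$, $\kappa'$ and $\theta$.

Let $\Gamma=(\Phi\times\dots\times\Phi)\circ T$ and $h_d=\Gamma(x_d)$. The candidate navigation function is
$$\varphi_k=\frac{e^{2\phi_k}}{1+e^{2\phi_k}}\circ\Gamma=\frac{\rho^2}{\rho^2+\prod_e\beta_e^{2/k}}\circ\Gamma .\tag{7}$$

## IV. Navigation Function Analysis

We study $\phi_k$ first, then $T$, and then verify Definition 3. We set $\phi_k(h_d)=-\infty$.

**Lemma 1.** *The sublevel sets of $\phi_k$ in $\mathcal C(\mathcal P)$ are all compact if and only if $k>E$.*

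*Proof.* Let $k>E$ and $a=\max_e|a_e|$. Then $d_e\le\rho+a$ and $\beta_e\le3(\rho+a)$, so
$$e^{k\phi_k}\ge\frac{\rho^k}{(3(\rho+a))^E}.$$
Hence $\rho$ is bounded on each sublevel set. Suppose $\rho$ is bounded and some $d_e\to0$. Then $\beta_e\to0$, the other factors stay bounded, and $\rho\ge|a_e|-d_e$ stays away from zero. So $\phi_k\to\infty$, which proves compactness. These estimates use only upper and positive lower bounds on the $|a_e|$.

Let $k\le E$, and choose a unit vector $\omega$ with all $A_e\omega\ne0$. Along $z=t\omega$, $t\to\infty$, we have $\zeta_e\to|A_e\omega|$. By (4), $\phi_k$ stays bounded above. ∎

The next result takes the place of the maximum principle.

**Proposition 1.** *Let $k>E$, and let $h\ne h_d$ be a critical point of $\phi_k$. The Hessian at $h$ is not positive definite. If $n\ge3$ or $\epsilon<1$, then $h$ is a strict saddle.*

*Proof.* Let $\mathcal B$ consist of the $n\times n$ identity and the matrices $\mathbf e_p\mathbf e_q^T-\mathbf e_q\mathbf e_p^T$, $p<q$. For $y\in\mathbb R^n$,
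$$\sum_{B\in\mathcal B}(By)(By)^T=|y|^2I,\qquad\sum_{B\in\mathcal B}B^2=-(n-2)I .$$
Therefore every function $g$ that is smooth near $y$ satisfies, at $t=0$,
$$\sum_B\frac{d^2}{dt^2}g(e^{tB}y)+(n-2)\frac d{dt}g(e^ty)=|y|^2\Delta g(y).\tag{8}$$

Move all robots at once along the curves $h^B_i(t)=h_{d,i}+e^{-tB}z_i$. For a function $\psi$ defined near $h$, put
$$\mathcal K\psi=\sum_B\frac{d^2}{dt^2}\psi(h^B(t))+(n-2)\frac d{dt}\psi(h^I(t))\quad\text{at }t=0 .$$
Rotations preserve $\rho$, and $B=I$ multiplies it by $e^{-t}$. So $\mathcal K\ln\rho=-(n-2)$.

Each $e^{-tB}$ is a similarity, and it acts in the same way on every robot. Hence
$$\zeta_e(h^B(t))=\frac{|e^{-tB}A_ez+a_e|}{\rho(h^B(t))}=\frac{|A_ez+e^{tB}a_e|}{\rho(h)} .$$
Apply (8) at $y=a_e$ to $g(y)=F(\ln|A_ez+y|-\ln\rho(h))$. This function is radial about $-A_ez$, and $\Delta g(a_e)=(F''+(n-2)F')/d_e^2$. Now (4) gives
$$\mathcal K\phi_k=-(n-2)\Big(1-\frac Ek\Big)-\frac1k\sum_e\frac{|a_e|^2}{d_e^2}\big(F''+(n-2)F'\big)(\ln\zeta_e).$$
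By (5) this is nonpositive, and it is negative if $n\ge3$ or $\epsilon<1$.

At a critical point all terms containing $\nabla\phi_k$ vanish. Thus $\mathcal K\phi_k$ is the sum of the values of the Hessian form on the vectors $\dot h^B(0)$. One of these vectors is $-z\ne0$, and both claims follow. ∎

We turn to the transformation. Its key property is that one vector field opens all small gaps simultaneously.

**Lemma 2.** *Let $S<R$. Wherever a gap $c$ is less than $\kappa$, its derivative along $v$ is at least $\kappa-c$.*

*Proof.* For $0<q<R$, let $\pi_q(y)=y+(q-\delta(y))_+\nabla\delta(y)$. By (1), and because $\delta$ is 1-Lipschitz, $\pi_q(y)$ is a point of $\{y'\in\mathcal W:\delta(y')\ge q\}$ nearest to $y$. Add the inequality $|y-\pi_q(y)|^2\le|y-\pi_q(y')|^2$ to the one with $y,y'$ exchanged. This gives
$$(\pi_q(y)-\pi_q(y'))\cdot(y-y')\ge0 .$$
No convexity is needed here. Averaging over $q$,
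$$(w(y)-w(y'))\cdot(y-y')\ge-|y-y'|^2 .$$

Write $\hat x_{ij}=(x_i-x_j)/|x_i-x_j|$. For a third robot $l$, convexity of $y\mapsto|y-x_l|$ gives $(\hat x_{il}-\hat x_{jl})\cdot\hat x_{ij}\ge0$. So by (6),
$$(v_i-v_j)\cdot\hat x_{ij}\ge\kappa(r_i+r_j)-|x_i-x_j| .$$
This is the claim for a gap between two robots.

If $\delta(x_i)<\kappa r_i$, then $w(x_i)\cdot\nabla\delta(x_i)\ge\kappa S-\delta(x_i)$. The sum in (6) has norm at most $\kappa(S-r_i)$. Hence $v_i\cdot\nabla\delta(x_i)\ge\kappa r_i-\delta(x_i)$, which is the claim for a boundary gap. ∎

The monotonicity used for third robots is familiar from sum-of-norms clustering [12].

**Proposition 2.** *If $S<R$, then $T:\mathcal F\to\mathcal C(\mathring{\mathcal W})$ is a diffeomorphism.*

*Proof.* Every gap $c$ is Lipschitz and satisfies $\eta\le c$. So $|\dot c|\le Cc$ along the flow, and no gap reaches zero in finite positive or negative time. Thus $G_t$ is complete.

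By Lemma 2, $c(t)\ge\min(c(0),\kappa)$ for $t\ge0$. Hence $\mathcal F$ is forward invariant, and $\eta$ is bounded below along each forward orbit. By Lemma 2 again, $(\kappa-c)_+$ decays exponentially, so every orbit enters $\mathcal F$. The same lemma shows that $\tau$ is nonincreasing along orbits.

Fix $y\in\mathcal C(\mathring{\mathcal W})$. The times at which $G_t(y)\in\mathcal F$ form an interval $(t_0,\infty)$, with $t_0\ge-\infty$. The equation $T(x)=y$ holds exactly when $x=G_t(y)$ and $t$ is a zero of
$$g(t)=t-\tau(G_t(y)).$$
We have $g'\ge1$, so $g\to\infty$ as $t\to\infty$. Also $g\to-\infty$ as $t\downarrow t_0$. Indeed, if $t_0$ is finite, some gap tends to 1 and $\tau\to\infty$. If $t_0=-\infty$, use $g(t)\le t$.

So $g$ has exactly one zero $t(y)$, which is smooth in $y$ by the implicit function theorem. The map $y\mapsto G_{t(y)}(y)$ is a smooth inverse of $T$. ∎

For equal balls in a box, Baryshnikov, Bubenik and Kahle [13] proved homotopy equivalence with the point configuration space at the corresponding threshold. The idea of flowing along a field that opens all contacts comes from their work. Formula (6) supplies such a field explicitly, for unequal radii and nonconvex workspaces.

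The last ingredient is standard; compare [14].

**Lemma 3.** *Let $\varphi$ be a real analytic function composed with a diffeomorphism. Suppose it has Properties 1, 2 and 4, and all critical points other than $x_d$ are strict saddles. Then it has Property 3.*

*Proof.* Near each critical point $x_*$, the Łojasiewicz inequality [15] gives
$$|\varphi-\varphi(x_*)|^\vartheta\le C|\nabla\varphi|\qquad\text{for some }\vartheta\in[\tfrac12,1).\tag{9}$$
A smooth change of coordinates or metric only changes $C$. By Property 4, forward trajectories have compact closure. By (9), each converges to a single critical point [15].

We use the center-stable manifold theorem [16, Theorem III.7] in the following form. If the linearization at an equilibrium has an eigenvalue with positive real part, then the equilibrium has a neighborhood $U$ such that the points whose forward orbits stay in $U$ lie in a $C^1$ disc of positive codimension.

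Cover the strict saddles by countably many such neighborhoods. A trajectory that converges to a saddle lies in one of the discs at some integer time. Flow maps pull null sets back to null sets, so these trajectories start in a null set. ∎

**Theorem 1.** *Let $\mathcal W\subset\mathbb R^n$ have clearance $R$ and a navigation transformation onto a point world with $M$ obstacles. Let the $N$ robots be points, or balls with $\sum_ir_i<R$. Let $k>E=\binom N2+NM$.*

*(a) If $n\ge3$ or $\epsilon<1$, in particular for the choice (3), then $\varphi_k$ is a navigation function on $\mathcal F$ for every $x_d\in\mathcal F$.*

*(b) If $\epsilon=1$, then in every dimension $n\ge2$ and for almost every $x_d$, $\varphi_k$ is both a navigation function and a Morse function.*

*For $0<k\le E$, the function $\varphi_k$ is not admissible.*

*Proof.* By Proposition 2, $\Gamma:\mathcal F\to\mathcal C(\mathcal P)$ is a diffeomorphism. We check the four properties for (a).

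*Property 1:* All $d_e$ are positive on $\mathcal C(\mathcal P)$, so the last fraction in (7) is analytic there, including at $h_d$.

*Property 2:* That fraction vanishes only at $h_d$, where its Hessian is $2\prod_e\beta_e(h_d)^{-2/k}I$.

*Property 4:* This is Lemma 1, which also gives the final assertion of the theorem.

*Property 3:* Away from $h_d$, the fraction is a function of $\phi_k$ with positive derivative. So its critical points there are strict saddles by Proposition 1, and Lemma 3 applies.

For (b), we have $\nabla\phi_k=z/\rho^2-\frac1k\sum_e\nabla\ln d_e$, and the sum does not depend on $h_d$. The derivative of $\nabla\phi_k$ with respect to $h_d$ is
$$-\rho^{-2}\big(I-2zz^T/\rho^2\big),$$
which is invertible. By the parametric transversality theorem, all critical points are nondegenerate for almost every $h_d$. Since $\Gamma$ does not depend on the destination, this holds for almost every $x_d$. A nondegenerate Hessian that is not positive definite has a negative eigenvalue. So Proposition 1 again gives strict saddles, and the rest is as in (a). ∎

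## V. Navigation Function Controller Design

### A. Setup

Theorem 1 already gives the kinematic law $u=-\nabla\varphi_k$. As in [3], the function can be updated during motion, since a new obstacle simply raises $E$ by $N$.

To be precise, suppose a transformation is assigned to each subset of the static obstacles. Suppose also that each obstacle is registered before contact, at one of a fixed sequence of sampling times. Omitting an obstacle does not reduce the clearance, so Theorem 1 applies after each update. There are countably many update histories, and the flow of each pulls null sets back to null sets. Hence convergence from almost every start persists.

Theorem 1 gives no bound on the travel time, and it does not cover obstacles that keep moving. We treat both questions in the point world.

**Assumption 1.** The obstacles $P_l(t)$ and destinations $h_{d,i}(t)$ are $C^1$ on $[0,\infty)$, and these $M+N$ points are distinct at every time. Their paths do not depend on the robots' state.

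No uniform bound on their speeds or separations is assumed.

### B. Kinematic Controller Design

Let $\phi_k$ be formed from the current obstacle and destination positions. The control law is
$$\dot h=\dot h_d+X,\qquad X=-\rho^2\nabla\phi_k .\tag{10}$$
The field $X$ extends smoothly by zero to $z=0$. For $\epsilon=1$ it reads
$$X_i=-z_i+\frac{\rho^2}k\Bigg(\sum_{j\ne i}\frac{h_i-h_j}{|h_i-h_j|^2}+\sum_l\frac{h_i-P_l}{|h_i-P_l|^2}\Bigg).$$
The attraction has unit gain, and obstacle velocities are not used. The repulsive speed is not bounded a priori.

**Lemma 4.** *Under Assumption 1, if $k>E$, every solution of (10) with a collision-free start exists and is collision-free for all $t\ge0$.*

*Proof.* Since $z\equiv0$ is a solution, we may assume $\rho>0$. Fix $t_1>0$. Using bump functions, choose vector fields $Y(\cdot,t)$ on $\mathbb R^n$ that equal $\dot P_l$ at $P_l$ and $\dot h_{d,i}$ at $h_{d,i}$, with a common Lipschitz constant $L_0$ for $t\le t_1$. Put $Z_i=Y(h_i,t)$, so that $|Z-\dot h_d|\le L_0\rho$.

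If the robots moved with velocity $Z$, then $\ln\rho$ and each $\ln d_e$ would change at rate at most $L_0$. So would $\ln\beta_e$, because $\beta_e$ is nondecreasing and homogeneous of degree one in $(d_e,\rho)$. Thus $\partial_t\phi_k+\nabla\phi_k\cdot Z\le2L_0$. Along (10),
$$\dot\phi_k\le2L_0+L_0\rho|\nabla\phi_k|-\rho^2|\nabla\phi_k|^2\le2L_0+\tfrac14L_0^2 .$$
The estimates of Lemma 1 are uniform on $[0,t_1]$. So the solution stays bounded and away from collisions on that interval. ∎

Convergence will follow from a density in the sense of Rantzer [17]. Densities were applied to navigation in [11] and [18], and Liouville's formula was used to bound travel times in [19]. The density below does not involve the obstacles at all, so their motion has no effect on the estimate.

**Lemma 5.** *Let $\epsilon$ be as in (3), let $k>4E$, and put $\gamma=1-4E/k$ and $\nu=\rho^{-2s-2}$. Then on $\mathcal C(\mathcal P)\setminus\{h_d\}$,*
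$$\operatorname{div}(\nu X)\ge s\gamma\,\nu .$$

*Proof.* We have $\operatorname{div}(\nu X)=-\nu\,\mathcal L\phi_k$, where
$$\mathcal L=\rho^2\Delta-2s\,z\cdot\nabla .$$
Up to a positive factor, $\mathcal L$ is the Laplacian in the Kelvin-inverted coordinates $z/\rho^2$.

Put $b_e=z\cdot\nabla d_e/\rho$, so that $|b_e|\le|A_ez|/\rho\le1$. From $\Delta\ln\rho=s/\rho^2$ and $\Delta\ln d_e=(n-2)/d_e^2$ we obtain
$$\mathcal L\ln\rho=-s,\qquad\mathcal L\ln\zeta_e=s+\frac{n-2}{\zeta_e^2}-\frac{2sb_e}{\zeta_e},$$
$$\rho^2|\nabla\ln\zeta_e|^2=1-\frac{2b_e}{\zeta_e}+\frac1{\zeta_e^2}.\tag{11}$$
Write $F_e=F(\ln\zeta_e)$. By (4), it suffices to prove that $\sum_e\mathcal LF_e\ge-3sE$.

*Case 1: $n\ge3$.* Here $F_e=\ln\zeta_e$. Minimizing over $1/\zeta_e$ gives
$$\mathcal LF_e\ge s-\frac{s^2b_e^2}{n-2}.$$
Since $\sum_{i<j}|z_i-z_j|^2\le N\rho^2$, we have $\sum_eb_e^2\le N/2+M$. Moreover $s/(n-2)\le3N-2$, and $(3N-2)(N/2+M)\le4E$ for $N\ge2$. Hence $\sum_e\mathcal LF_e\ge sE-4sE$.

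*Case 2: $n=2$.* By the chain rule,
$$\mathcal LF_e=(sF'+F'')\Big(1-\frac{2b_e}{\zeta_e}\Big)+\frac{F''}{\zeta_e^2}.$$
This is nonnegative if $\zeta_e\ge2$. If $\zeta_e<2$, then (5) gives
$$F'\le\epsilon+\zeta_e,\qquad(1-\epsilon)5^{-3/2}\zeta_e\le F''\le\zeta_e .$$
Therefore
$$\mathcal LF_e\ge-2(s+1)+\frac{(1-\epsilon)5^{-3/2}-2s\epsilon}{\zeta_e}.$$
By (3), $2s\epsilon<0.08<(1-\epsilon)5^{-3/2}$. So $\mathcal LF_e\ge-2(s+1)\ge-3s$. ∎

**Theorem 2.** *Consider $N$ point robots in a point world satisfying Assumption 1. Let $\epsilon$ be as in (3), $k>4E$ and $\gamma=1-4E/k$. Under the law (10):*

*(a) No collision occurs, from any collision-free start.*

*(b) From almost every start, $\limsup_{t\to\infty}t^{-1}\ln|h(t)-h_d(t)|\le-\gamma$.*

*(c) Suppose the robots start independently, each uniformly in some cube of side $\ell$ that lies within distance $L$ of its initial destination. Then for all $t\ge0$ and $\xi>0$,*
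$$\Pr\Big[\frac1N\sum_i|h_i(t)-h_{d,i}(t)|^2>\xi^2\Big]\le2\Big(\frac{9L^3}{\ell^2\xi}\,e^{-\gamma t}\Big)^{nN-2}.$$

*Proof.* Part (a) is Lemma 4.

The flow of $\dot z=X$ is injective. Let $J_t$ be its Jacobian determinant. By Liouville's formula and Lemma 5,
$$\frac d{dt}\ln\big(\nu(z(t))J_t\big)=\frac{\operatorname{div}(\nu X)}\nu\ge s\gamma .$$
So if $z(0)$ has probability density at most $C_0\nu$, the density of $z(t)$ satisfies
$$p_t\le C_0e^{-s\gamma t}\nu .\tag{12}$$
Let $V_D$ be the volume of the unit ball of $\mathbb R^D$. Since $D\le2s$,
$$\int_{\rho>y}\nu\,dz=\frac{DV_D}s\,y^{-s}\le2V_Dy^{-s}.\tag{13}$$

For (c), the initial density is at most $\ell^{-D}$ and is supported in $\rho\le L\sqrt N$. So we may take $C_0=\ell^{-D}(L\sqrt N)^{D+s}$. With $y=\xi\sqrt N$, the probability is at most
$$2V_DN^{D/2}(L/\ell)^D\big(Le^{-\gamma t}/\xi\big)^s .$$
The bound $V_D\le(2\pi e/D)^{D/2}$ gives $V_DN^{D/2}\le3^D$. Finally $(3L/\ell)^D\le(3L/\ell)^{2s}$, because $\ell\le2L$.

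For (b), let $z(0)$ be uniform in an arbitrary ball centered at 0. Fix $0<\gamma'<\gamma$ and put $y_j=e^{-\gamma'j}$. By (12) and (13),
$$\Pr[\rho(j)>y_j]\le Ce^{-s(\gamma-\gamma')j}.$$

It remains to exclude excursions between integer times. By (4), (5) and (11),
$$\frac{|X|}\rho\le1+\frac1k\sum_e\frac1{\zeta_e}.$$
On the sphere $z=\rho\omega$, $|\omega|=1$, we have $\zeta_e=|A_e\omega+a_e/\rho|$. For uniform $\omega$, the projection $A_e\omega$ has density proportional to $(1-|y|^2)^{(D-n-2)/2}$ on the unit ball of $\mathbb R^n$. This density is bounded because $D-n\ge2$. As $1/|y|$ is locally integrable in $\mathbb R^n$, the spherical mean of $|X|/\rho$ is bounded independently of $\rho$ and $t$.

Consequently, by (12) and (13), the random variable
$$I_j=\int_j^{j+1}\frac{|X|}\rho\,\mathbf 1_{\{\rho>y_j\}}\,dt$$
has expectation at most $Ce^{-s(\gamma-\gamma')j}$. By Borel–Cantelli, almost surely $\rho(j)\le y_j$ and $I_j\le1$ for all large $j$. Then $\ln\rho\le\ln y_j+1$ on $[j,j+1]$. Let $\gamma'\uparrow\gamma$ and let the ball grow, both along sequences. ∎

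For example, take $k=8E$ and $\xi\le L$. At time $2\ln(18L^3/(\ell^2\xi))$, the root mean square error is at most $\xi$ with probability at least $1-2^{3-nN}$. This time involves neither $N$ nor the obstacles.

In the static workspace of Theorem 1, the input $u=J_\Gamma^{-1}X(\Gamma(x))$ realizes (10), where $J_\Gamma$ is the Jacobian matrix of $\Gamma$. Parts (a) and (b) then hold for the physical ball robots. Part (c) holds with starts and errors measured in the coordinates $h$.

### C. Dynamic Controller Design

We return to a static workspace and destination.

**Proposition 3.** *Under the hypotheses of Theorem 1(a), apply $f=-\mu\nabla\varphi_k-\lambda\dot x$ to $m\ddot x=f$, with any $\mu,\lambda>0$. From every initial state with*
$$V=\mu\varphi_k+\tfrac m2|\dot x|^2<\mu,$$
*the motion is collision-free and $|\dot x|<\sqrt{2\mu/m}$. From almost every such state it converges to $(x_d,0)$.*

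*Proof.* We have $\dot V=-\lambda|\dot x|^2$. By admissibility the state stays in a compact subset of $\mathcal F\times\mathbb R^D$, and the speed bound follows. By LaSalle's principle there is a limit point $(x_*,0)$ with $x_*$ critical.

To see that it is the only limit point, we follow [20]. Put $g=|\dot x|+|\nabla\varphi_k|$ and
$$U=V-\mu\varphi_k(x_*)+\alpha\nabla\varphi_k\cdot\dot x .$$
For small $\alpha>0$, differentiation gives $\dot U\le-c_1g^2$ on the compact set, with $c_1>0$. So $U$ decreases to 0. If $U$ reaches 0, the state is an equilibrium. Otherwise, near $(x_*,0)$, inequality (9) gives $U^\vartheta\le Cg$, and hence
$$-\frac d{dt}U^{1-\vartheta}\ge c_2g,\qquad c_2>0.$$
The speed of the state is at most $Cg$. So once the state is close enough to $(x_*,0)$, it stays close, has finite remaining length, and converges to that point.

At a strict saddle with Hessian eigenvalue $-\sigma<0$, the linearization has the positive root of $mq^2+\lambda q-\mu\sigma=0$ as an eigenvalue. The covering argument of Lemma 3 finishes the proof. ∎

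## VI. Examples

This section gives exact examples in place of simulations. The first shows that the size condition is inherent in the problem. Note that a navigation function can exist only on a connected space, since by Property 4 every component contains a local minimum.

**Proposition 4.** *Let $\mathcal W$ be a planar disc of radius $R$, whose clearance is $R$.*

*(a) For three robots with nonempty free space, a navigation function exists if and only if $r_1+r_2+r_3<R$. For no $N\ge3$ can $R$ in Theorem 1 be replaced by a larger multiple of $R$.*

*(b) For every $N\ge3$, there is a common radius $r$ with $Nr<\pi R$ for which $\mathcal F$ is disconnected.*

*Proof.* (a) Sufficiency is Theorem 1. Suppose $r_1+r_2+r_3\ge R$. The centers cannot be collinear, since the robots would then cover disjoint closed segments of total length at least $2R$ inside one chord. So the orientation of the triangle of centers is locally constant. Reflection reverses it, and $\mathcal F$ is disconnected.

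For $r_i=R/3$ the free space is nonempty: place the centers on an equilateral triangle of circumradius $R/2$. Adding $N-3$ arbitrarily small robots proves the second claim.

(b) Center the disc at the origin. Define $r_*$ by $r_*=(R-r_*)\sin(\pi/N)$, so that $Nr_*<\pi R$. Two disjoint robots at distances $a,b$ from the origin are separated by a central angle greater than
$$\alpha_r(a,b)=\arccos\frac{a^2+b^2-4r^2}{2ab}.$$
At $r=r_*$ and $a=b=R-r_*$, this equals $2\pi/N$. Nearby it is strictly decreasing in $a$ and in $b$.

Fix a small $t>0$. For $r$ slightly less than $r_*$ and $b=R-r$, continuity gives
$$(N-1)\,\alpha_r(b,b)+\alpha_r(b-t,b)>2\pi .$$
Consecutive central angles sum to $2\pi$, so no free configuration has $\min_i|x_i|=b-t$. Hence $\{\min_i|x_i|>b-t\}$ is open and closed in $\mathcal F$. The cyclic order of the robots is locally constant on this set, and regular polygons realize every cyclic order. ∎

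Jamming at radii of order $1/N$ is a known phenomenon; see [21] for the square.

The second example is the assembly problem of [4], for parts that may also rotate. In open space no size condition is needed. Let $K_1,\dots,K_N\subset\mathbb R^n$ be convex bodies with smooth, positively curved boundaries, each containing 0 in its interior. Body $i$ occupies $x_i+Q_iK_i$, with $Q_i\in SO(n)$. Put
$$c_{ij}=\inf\{t>0:\ x_i-x_j\in t\,(Q_jK_j-Q_iK_i)\},\qquad\Lambda=\prod_{i<j}\Big(1-\frac1{c_{ij}}\Big).$$
The free space is the set where all $c_{ij}>1$.

**Proposition 5.** *Let $(x_d,Q_d)$ be any free configuration. Form $\phi_k$ with $M=0$, $k>\binom N2$, the choice (3), and $h_d=\Lambda(x_d,Q_d)\,x_d$. Put*
$$H=e^{2\phi_k(\Lambda x)}+\sum_i\operatorname{tr}\big(I-Q_{d,i}^TQ_i\big).$$
*Then $H/(1+H)$ is a navigation function on the free space.*

*Proof.* The function $c_{ij}^2/2$ is the Legendre transform of half the squared support function of $Q_jK_j-Q_iK_i$. Away from 0, the latter is smooth jointly with the rotations and has positive definite Hessian. So $c_{ij}$ is smooth where $x_i\ne x_j$.

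Each $c_{ij}$ is homogeneous of degree one in $x$. For fixed $Q$ and $x\in\mathcal C(\mathbb R^n)$, the point $tx$ is therefore free exactly when $t$ exceeds some $t_0>0$. On that interval, $t\Lambda(tx,Q)$ increases from 0 to $\infty$ with positive derivative. Hence $(x,Q)\mapsto(\Lambda x,Q)$ is a diffeomorphism onto $\mathcal C(\mathbb R^n)\times SO(n)^N$.

In these coordinates $H$ is a sum of analytic functions of separate variables. The first summand is covered by Lemma 1, Proposition 1 and the Hessian computation in Theorem 1.

The critical points of $\operatorname{tr}(I-Q)$ are the symmetric rotations. Its second derivative there along $Qe^{t\Omega}$ is $-\operatorname{tr}(Q\Omega^2)$, which is positive definite at $Q=I$. Any other symmetric rotation equals $-I$ on some plane, and the generator of rotations in that plane gives the value $-2$.

So all critical points other than the destination are strict saddles, and Lemma 3 applies. ∎

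Separating convex bodies by dilation is classical [22], as is the use of trace potentials for attitude control [23].

## VII. Conclusions

The counting rule of Loizou and Rimon extends to teams, although the harmonicity on which its proof rested does not. Given a single-robot navigation transformation, and radii that sum to less than the clearance, counting the possible collisions yields a navigation function for every destination. In the plane the size condition is optimal, and for identical robots it is optimal within a factor $\pi$. In the point world, a fourfold larger parameter also gives a convergence rate that does not depend on the team size or on the prescribed motion of the obstacles.

The controllers are centralized, and the inputs are not bounded a priori. Bounded inputs, obstacles that react to the robots, and navigation within one component of a more crowded free space are not treated here.
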